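\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\E}{\mathsf{E}}

\begin{document}
\title{The Capacity of AWGN Broadcast Channels with Receiver Message Side Information and at Most Two Types of Selective Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies AWGN broadcast channels with any number of receivers, each knowing one subset of the messages and requesting another. A receiver is \emph{selective} if it neither knows nor requests some message. Selective receivers are of the same \emph{type} if they have the same set of such messages and the same noise variance. We determine the capacity region whenever there are at most two types, with no restriction on the number, side information or noise variances of the other receivers. Four Gaussian subcodebooks and one dirty paper coefficient suffice. They meet an outer bound built from submodularity and the concavity of entropy power. We then show that two is the largest number of types for which this bound is always tight: it is strictly loose for a four-receiver private-message channel with three types. The capacity region of every three-receiver channel follows as a corollary.
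\end{abstract}

\section{Introduction}
We ask how far the capacity results for additive white Gaussian noise broadcast channels (AWGN BCs) with receiver message side information can be extended when the number of receivers is arbitrary.

\subsection{Background}
Without side information, the capacity region of the AWGN BC is attained by superposition coding \cite{Cover}, and the converse rests on the entropy power inequality (EPI) \cite{Bergmans}. With side information, Tuncel \cite{Tuncel} solved the problem for any number of receivers that all decode everything, and Wu \cite{Wu} solved it for two receivers with arbitrary requests.

For three receivers with private messages, Yoo et al.\ \cite{Yoo} found the capacity region to within a constant gap. Asadi, Ong and Johnson \cite{AOJ} sorted the 64 side information configurations into eight groups and solved six of them. Their journal paper \cite{AOJ2} covers 52 configurations, including the 46 solved by Sima and Chen \cite{Sima}, and leaves twelve open.

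\subsection{Existing Results and Contributions}
The classification in \cite{AOJ} is by side information graph, and its size grows quickly with the number of receivers. We instead count the types of receivers that face interference, and prove two theorems.
\begin{itemize}
\item Theorem~\ref{main} gives the capacity region for any number of receivers when there are at most two types. Its description has eight real parameters and at most five inequalities per receiver. It equals an outer bound $\cO$ that combines Fano's inequality, submodularity and a strong form of the EPI.
\item Theorem~\ref{loose} gives a four-receiver channel with three types whose capacity region is strictly smaller than $\cO$. We do not determine the capacity region of that channel.
\end{itemize}
Theorem~\ref{main} contains Wu's setting and the AWGN, independent-message case of Tuncel's. It also settles all three-receiver channels, including the twelve open configurations.

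Our transmission scheme combines known techniques: multiplexing and joint decoding as in \cite{AOJ}, Marton coding \cite{Marton}, and dirty paper coding \cite{DPC}. The closest earlier constructions are those of Bandemer and El Gamal for two disturbance constraints \cite{BE}, and of Salman and Varanasi for groupcasting in which all but two receivers want every message \cite{SV}. Neither has side information.

The converse uses Costa's concavity of entropy power \cite{Costa}, in the estimation form given by Guo et al.\ \cite{GWSV}. The idea of examining a code at outputs that no receiver observes is also known \cite{BPS,GN}. The main new step is Lemma~\ref{dom}. It replaces an arbitrary code by one Gaussian scheme that causes the same interference at two given noise levels and carries at least as much information at \emph{every} noise level. This is why the number of receivers does not matter.

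\section{AWGN BC with Side Information}
Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. The messages $M_1,\dots,M_L$ are independent, and $M_l$ is uniform on a set of size $\lceil e^{nR_l}\rceil$. For $\cS\subseteq\{1,\dots,L\}$, write $M_\cS=(M_l)_{l\in\cS}$ and $R(\cS)=\sum_{l\in\cS}R_l$. The codeword $\bX\in\mathbb{R}^n$ is a function of the messages with $\E|\bX|^2\le nP$, where $P>0$. Receiver $i\in\{1,\dots,K\}$ observes $\bX$ in i.i.d.\ Gaussian noise of variance $N_i>0$.

For each receiver, $\{1,\dots,L\}$ is partitioned into a \emph{knows} set $\cK_i$, a \emph{wants} set $\cW_i$ and an \emph{interference} set $\cI_i$. Receiver $i$ has $M_{\cK_i}$ and must decode $M_{\cW_i}$. Every message is wanted by some receiver. The messages are \emph{private} if $L=K$ and $\cW_i=\{i\}$. The capacity region $\cC$ is the closure of the set of rate tuples achievable with vanishing average error probability.

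Let $\bY(s)$ denote $\bX$ plus i.i.d.\ Gaussian noise of variance $s>0$. The \emph{curves} of a code are the functions
\begin{equation}\label{curves}
s\mapsto \tfrac1n I(\bX;\bY(s)\mid M_{\cS^c}),\qquad \cS\subseteq\{1,\dots,L\}.
\end{equation}
The outer bound records their standard properties.

\begin{definition}
$\cO$ is the set of nonnegative rate tuples for which there are functions $F_\cS$ on $(0,\infty)$ with the following properties.
\begin{itemize}
\item[(P1)] $0\le F_\cS\le R(\cS)$ and $F_{\cS\cap\cS'}+F_{\cS\cup\cS'}\le F_\cS+F_{\cS'}$ for all $\cS,\cS'$.
\item[(P2)] For some $q_\cS(z)\in[0,P]$, nondecreasing in both $z$ and $\cS$,
\[
F_\cS(s)=\frac12\int_s^\infty\Big(\frac1z-\frac1{z+q_\cS(z)}\Big)dz .
\]
\item[(P3)] $R(\cS)\le F_{\cS\cup\cI_i}(N_i)-F_{\cI_i}(N_i)$ for every receiver $i$ and every $\cS\subseteq\cW_i$.
\end{itemize}
\end{definition}

Lemma~\ref{outer} shows that $\cC\subseteq\cO$ for every channel. Property (P2) implies both the EPI for added Gaussian noise and Costa's concavity; see Lemma~\ref{tangent}.

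\section{Problem Classification}
Receiver $i$ is \emph{complete} if $\cI_i=\varnothing$, and \emph{selective} otherwise. The \emph{type} of a selective receiver is the pair $(\cI_i,N_i)$. Receivers of one type may differ in what they know and want. We classify channels by their number of types. In particular, a channel in which all but two receivers are complete has at most two types.

For a channel with at most two types, denote them by $(\cS_u,N_u)$ and $(\cS_v,N_v)$. A missing type is replaced by $(\varnothing,1)$, with no receiver assigned to it. Table~\ref{levels} defines five sets $\cS_j$, indexed by \emph{levels} $j\in\{\cap,u,v,\cup,*\}$. Its last two columns refer to the scheme of the next section.

\begin{table}[h]
\caption{The five levels of the capacity-achieving scheme}\label{levels}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|l|}
\hline
Level $j$ & Set $\cS_j$ & Variables & Variance $p_j$ of $X$ given these variables\\
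\hline\hline
$*$ & $\{1,\dots,L\}$ & none & $P$\\ \hline
$\cup$ & $\cS_u\cup\cS_v$ & $T$ & $P_1+P_2+P_3$\\ \hline
$u$ & $\cS_u$ & $T,U$ & $P_1+(1-\lambda)^2P_3e^{-2J}$\\ \hline
$v$ & $\cS_v$ & $T,V$ & $P_1+P_2$\\ \hline
$\cap$ & $\cS_u\cap\cS_v$ & $T,U,V$ & $P_1$\\ \hline
\end{tabular}
\end{table}

\section{Transmission Schemes}
We first give the capacity region for at most two types, and then apply it to three and four receivers. The last subsection shows that the outer bound can fail with three types.

\subsection{Deriving the Capacity for at Most Two Types}\label{scheme}
Let $X_k\sim\mathcal N(0,P_k)$, $k=1,\dots,4$, be independent, with $P_k\ge0$ and $\sum_kP_k=P$. Let $\lambda\in[0,1]$, with $\lambda=0$ if $P_2=0$. Define
\begin{equation}\label{target}
T=X_4,\qquad V=X_3,\qquad U=X_2+\lambda X_3,\qquad X=X_1+U+(1-\lambda)V+T.
\end{equation}
Put $J=I(U;V)=C(\lambda^2P_3/P_2)$, with $J=0$ if $\lambda=0$. Choose $r_\cap,r_u,r_v,r_\cup\ge0$ such that
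\begin{equation}\label{cover}
r_\cap+r_\cup+J\le r_u+r_v .
\end{equation}
We call these choices a \emph{parameter set}. With $r_*=0$ and $p_j$ as in Table~\ref{levels}, let
\[
G_j(s)=r_j+C(p_j/s).
\]

For a message tuple $m$, let $m^j$ be its restriction to $\cS_j^c$, and let $n_j=\lceil e^{nr_j}\rceil$. The following objects are drawn independently. Each sequence is i.i.d.\ with the marginal law of the corresponding variable.
\begin{itemize}
\item For each $m^\cup$, draw sequences $\mathbf t(m^\cup,k)$, $k\le n_\cup$.
\item For each $m^u$, draw sequences $\mathbf u(m^u,k)$, $k\le n_u$. Each has a \emph{pointer}, uniform on $\{1,\dots,n_\cup\}$, that selects one of the $\mathbf t(m^\cup,\cdot)$.
\item For each $m^v$, draw sequences $\mathbf v(m^v,k')$, $k'\le n_v$, with pointers of the same kind.
\item For each $(m,k,k')$, draw a sequence $\mathbf x_1(m,k,k')$ and a \emph{switch} that is on with probability $e^{-nr_\cap}$.
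\end{itemize}
A triple $(m,k,k')$ is a \emph{candidate} if its switch is on and its two pointers agree. The transmitter picks a typical candidate for $m$ and sends $\mathbf x=\mathbf x_1+\mathbf u+(1-\lambda)\mathbf v+\mathbf t$. Receivers of type $u$ search for $(\mathbf t,\mathbf u)$, receivers of type $v$ for $(\mathbf t,\mathbf v)$, and complete receivers for the whole candidate. Every search is restricted by the receiver's side information.

\begin{theorem}\label{main}
Consider an AWGN BC with any number of receivers and at most two types. Then $\cC=\cO$, and this region consists of the nonnegative rate tuples that satisfy, for some parameter set,
\begin{align}
R(\cW_i\cap\cS_j)&\le G_j(N_i) &&\text{for all complete $i$ and all five levels $j$},\label{comp}\\
R(\cW_i\cap\cS_j)&\le G_j(N_i)-G_k(N_i) &&\text{for all $i$ of type $k\in\{u,v\}$ and $j\in\{\cup,*\}$}.\label{sel}
\end{align}
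\end{theorem}
\begin{IEEEproof}
See the appendix, which also proves the other results of this section.
\end{IEEEproof}

\subsection{Improving the Existing Results for Three and Four Receivers}
With three receivers, one index coding step makes the strongest receiver complete. It is the step used for the two exceptional configurations in \cite{AOJ}.

\begin{corollary}\label{three}
Let $K=3$ and $N_1\le N_2\le N_3$, with arbitrary knows and wants sets. Put $(\cS_u,N_u)=(\cI_2,N_2)$, $(\cS_v,N_v)=(\cI_3,N_3)$ and $\mu=\min\{R(\cI_1\cap\cK_2),R(\cI_1\cap\cK_3)\}$. Then $\cC=\cO$. This region is the union over parameter sets of the nonnegative tuples that satisfy \eqref{sel} for $(i,k)=(2,u),(3,v)$, together with
\begin{equation}\label{one}
R(\cK_1^c)-\mu\le C(P/N_1),\qquad R(\cS_j\setminus\cK_1)\le G_j(N_1)\quad(j\ne *).
\end{equation}
\end{corollary}

The gain over earlier inner bounds can be large. Take private messages, $N_1<N_2<N_3$, $\cK_1=\{2,3\}$, $\cK_2=\varnothing$ and $\cK_3=\{1\}$. This is a member of group~4 in \cite{AOJ}. The inner bound in \cite[Theorem 2]{AOJ2} requires, for some $a,b\ge0$,
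\[
R_2\le C\Big(\frac b{a+N_2}\Big),\qquad R_i\le C\Big(\frac P{N_i}\Big)-C\Big(\frac b{a+N_i}\Big)\quad(i=1,3).
\]
Fix $0<Q<P$, $R_2=C(Q/N_2)$ and $R_3=C(P/N_3)-C(Q/N_3)$. This forces $a=0$ and $b=Q$, so that $R_1\le C((P-Q)/(Q+N_1))$. In our scheme, take $P_2=Q$, $P_3=P-Q$, $\lambda=Q/(Q+N_2)$, $r_u=J$, and all other parameters zero. The same $R_2$ and $R_3$ are then achievable with
\[
R_1=C\Big((P-Q)\frac{Q+N_2^2/N_1}{(Q+N_2)^2}\Big).
\]
As $N_1\to0$, this rate tends to infinity while the earlier one stays bounded.

The next example has four receivers and a closed-form trade-off.

\begin{corollary}\label{four}
Consider four receivers with private messages and $N_1=N_2<N_3=N_4$. Receivers 1 and 2 know all messages but their own, $\cK_3=\{1\}$, and $\cK_4=\{2\}$. Let $c=C(P/N_1)$, $c'=C(P/N_3)$ and $0<x<c'$. If
\[
R_3=R_4=\tfrac12c'-\tfrac12\ln\cosh(c'-x),
\]
then the largest value of $R_1=R_2$ in $\cC$ is $\frac12c+\frac12\ln\cosh(c-x)$.
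\end{corollary}

The scheme that attains this point uses the dirty paper coefficient for the noise variance $s^\star$ defined by $C(P/s^\star)=x$. This variance is larger than that of every actual receiver.

\subsection{Demonstrating the Looseness of the Outer Bound for Three Types}
\begin{theorem}\label{loose}
Consider four receivers with private messages, $N_1<N_2<N_3<N_4$, and
\[
\cK_1=\{2,3,4\},\qquad\cK_2=\varnothing,\qquad\cK_3=\{1,4\},\qquad\cK_4=\{1,3\}.
\]
For every $0<Q<P$, the tuple
\begin{equation}\label{point}
R_2=C\Big(\frac{P-Q}{Q+N_2}\Big),\qquad R_i=C\Big(\frac Q{N_i}\Big)\quad(i=1,3,4)
\end{equation}
belongs to $\cO$ but not to $\cC$.
\end{theorem}

This channel has three types and four receivers. By Theorem~\ref{main} and Corollary~\ref{three}, both numbers are the smallest possible for a channel with $\cC\ne\cO$.

Informally, the rates $R_1$ and $R_2$ force $M_2$ to act as Gaussian interference. Receivers 3 and 4 would then need it to be precancelled without loss at two different noise levels. A related obstruction, with external interference that differs between receivers, appears in \cite{Khisti}.

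\section{Conclusion}
For AWGN BCs with at most two types of selective receivers, one scheme with four subcodebooks achieves the capacity region, however many receivers there are. Submodularity and the concavity of entropy power give the matching converse. The same properties are insufficient for a four-receiver channel with three types. The capacity region of that channel, and of general channels with three types, is left open.

\section*{Appendix}
We first prove three lemmas. We use without comment the following consequences of (P2): $F_\cS(s)\le C(P/s)$, and for $\cS\subseteq\cS'$ the difference $F_{\cS'}-F_\cS$ is nonnegative and nonincreasing.

\begin{lemma}\label{outer}
For each tuple in $\cC$, there is a sequence of codes whose curves \eqref{curves} converge pointwise to functions satisfying (P1)--(P3). Hence $\cC\subseteq\cO$.
\end{lemma}
\begin{IEEEproof}
Take codes whose rates tend to the tuple and whose error probabilities tend to zero. For one such code, $n$ times the curve of $\cS$ equals
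\[
H(M_\cS)-H(M_1,\dots,M_L\mid\bY(s))+H(M_{\cS^c}\mid\bY(s)).
\]
This is submodular in $\cS$ and at most $H(M_\cS)$. The difference in (P3) is $\frac1nI(M_\cS;\bY(N_i)\mid M_{(\cS\cup\cI_i)^c})$. The conditioning includes $M_{\cK_i}$, so Fano's inequality bounds it below by $R(\cS)-o(1)$.

Let $e_\cS(s)$ be the minimum mean-square error (MMSE) per coordinate in estimating $\bX$ from $(\bY(s),M_{\cS^c})$. By the I-MMSE identity \cite{GSV}, the derivative of \eqref{curves} with respect to $1/s$ is $e_\cS(s)/2$. Define $q_\cS(s)$ by $e_\cS=sq_\cS/(s+q_\cS)$. The curve vanishes as $s\to\infty$, so the integral formula in (P2) holds. Linear estimation gives $q_\cS\le P$, and $q_\cS$ is nondecreasing in $\cS$ because $e_\cS$ is.

For $s<s'$, define $\omega$ by $1/\omega=1/s-1/s'$. Then $\bY(s)$ can be realized as a sufficient statistic of $\bY(s')$ and a further observation $\bY'$ of $\bX$ in independent noise of variance $\omega$. If $\hX$ is the best estimate at level $s'$, then
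\begin{equation}\label{update}
\beta\hX+(1-\beta)\bY'\quad\text{has error}\quad\beta^2e_\cS(s')+(1-\beta)^2\omega .
\end{equation}
Minimizing over $\beta$ gives $1/e_\cS(s)\ge1/e_\cS(s')+1/\omega$, that is, $q_\cS(s)\le q_\cS(s')$.

By Helly's selection theorem, all the $q_\cS$ converge pointwise along a subsequence. The integrands are at most $P/z^2$, so the curves converge as well. The limits satisfy (P1)--(P3).
\end{IEEEproof}

From now on we take each $q_\cS$ to be right-continuous, which does not change $F_\cS$.

\begin{lemma}\label{tangent}
Let $F=F_\cS$ and $q=q_\cS$ satisfy (P1) and (P2). For $p\ge0$, put $\rho_F(p)=\sup_{z>0}\{F(z)-C(p/z)\}$. Then $0\le\rho_F(p)<\infty$, and the supremum is attained at $s$ whenever $q(s-)\le p\le q(s)$. The function $se^{2F(s)}$ is concave with slope at least one, and $q(0+)=0$.
\end{lemma}
\begin{IEEEproof}
The function $F(z)-C(p/z)$ is bounded above and tends to zero as $z\to\infty$. Almost everywhere,
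\begin{equation}\label{sign}
\frac d{dz}\{F(z)-C(p/z)\}=\frac12\Big(\frac1{z+q(z)}-\frac1{z+p}\Big),
\end{equation}
which has the sign of $p-q(z)$. This proves the claims about $\rho_F$. It follows that $se^{2F(s)}$ is the pointwise minimum of the lines $e^{2\rho_F(p)}(s+p)$. Finally, $F(s)\ge C(q(0+)/s)$ and $F$ is bounded, so $q(0+)=0$.
\end{IEEEproof}

\begin{lemma}[Gaussian domination]\label{dom}
Suppose that (P1) and (P2) hold. Fix any $(\cS_u,N_u)$ and $(\cS_v,N_v)$, and write $F_j=F_{\cS_j}$. There is a parameter set such that
\[
G_u(N_u)=F_u(N_u),\qquad G_v(N_v)=F_v(N_v),\qquad G_j(s)\ge F_j(s)\ \text{ for all $j$ and all $s>0$}.
\]
\end{lemma}
\begin{IEEEproof}
Write $q_j=q_{\cS_j}$. Set $p_u=q_u(N_u)$, $p_v=q_v(N_v)$, $a=\min\{p_u,p_v\}$ and $b=\max\{p_u,p_v\}$. We will choose $p_\cap\in[0,a]$ and $p_\cup\in[b,P]$, and then put $r_j=\rho_{F_j}(p_j)$ and
\[
(P_1,P_2,P_3,P_4)=(p_\cap,\ p_v-p_\cap,\ p_\cup-p_v,\ P-p_\cup).
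\]
Lemma~\ref{tangent} then gives all the stated relations between $G_j$ and $F_j$. It remains to choose $p_\cap$, $p_\cup$ and $\lambda$ so that Table~\ref{levels} returns the prescribed $p_u$ and \eqref{cover} holds. If $p_\cap+p_\cup=a+b$, then $\lambda=0$ returns $p_u$ and gives $J=0$.

Let $\Gamma$ be the curve of points $(s,x,y)=(s,q_\cap(s),q_\cup(s))$, with each jump filled by a line segment. It is a continuous arc along which all three coordinates are nondecreasing. Let $\Gamma'$ be the subarc on which $x<a$ and $y>b$, and define
\[
\psi(s,x,y)=\frac1{s+x}+\frac1{s+y}-\frac1{s+a}-\frac1{s+b}.
\]

\emph{Case 1: $\Gamma'$ is empty.} Take $p_\cap=a$, $p_\cup=b$ and $\lambda=0$. Assume $p_u=a$; otherwise exchange $u$ and $v$ in the following estimate. We must show that
\[
\Phi(s,s')=F_\cap(s)-C(a/s)+F_\cup(s')-C(b/s')\le r_u+r_v\qquad\text{for all }s,s'>0.
\]
For $s\le s'$, this follows from
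\[
F_\cup(s')-F_v(s')\le F_u(s')-F_\cap(s')\le F_u(s)-F_\cap(s).
\]
For $s>s'$, let $\sigma=\sup\{z:q_\cap(z)<a\}\in[0,\infty]$, with $\sup\varnothing=0$. Then $q_\cap\ge a$ above $\sigma$. Since $\Gamma'$ is empty, $q_\cup\le b$ below $\sigma$. Let $z$ be the point of $[s',s]$ closest to $\sigma$, with $z=s$ if $\sigma=\infty$. By \eqref{sign}, neither lowering $s$ to $z$ nor raising $s'$ to $z$ decreases $\Phi$. Hence $\Phi(s,s')\le\Phi(z,z)\le r_u+r_v$.

\emph{Case 2: $\psi$ vanishes at a point $(s,x,y)$ of $\Gamma'$.} Take $p_\cap=x$, $p_\cup=y$ and $\lambda=P_2/(P_1+P_2+s)$. Here $P_2>0$. Let $p_u'$ be the value that Table~\ref{levels} returns. For the variables in \eqref{target} and independent $Z\sim\mathcal N(0,z)$, the chain rule gives
\begin{equation}\label{dpc}
I(U;V\mid T,X+Z)=J+C(p_u'/z)+C(p_v/z)-C(x/z)-C(y/z).
\end{equation}
At $z=s$, the Gaussian variable
\[
U-\lambda(X+Z-T)=(1-\lambda)X_2-\lambda(X_1+Z)
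\]
is uncorrelated with $T$, $V$ and $X+Z$. Thus the nonnegative function \eqref{dpc} vanishes at $z=s$, and so does its derivative. The latter says
\[
\frac1{s+p_u'}+\frac1{s+p_v}=\frac1{s+x}+\frac1{s+y}.
\]
Since $\psi=0$, we get $p_u'=p_u$. By Lemma~\ref{tangent}, the suprema defining $r_\cap$ and $r_\cup$ are both attained at $s$. Using the vanishing of \eqref{dpc} and then (P1),
\begin{align*}
r_\cap+r_\cup+J&=F_\cap(s)+F_\cup(s)-C(p_u/s)-C(p_v/s)\\
&\le F_u(s)-C(p_u/s)+F_v(s)-C(p_v/s)\le r_u+r_v .
\end{align*}

\emph{Case 3: $\Gamma'$ is nonempty and $\psi$ has no zero on it.} Now $b\ge a>0$, while $q_\cup(0+)=0$. So $\Gamma'$ has a lower endpoint with $s>0$, $x<a$ and $y=b$. There $\psi>0$, and hence $\psi>0$ throughout $\Gamma'$. An upper endpoint would have $x=a$ and $y>b$, giving $\psi<0$, which is impossible by continuity. Therefore $\Gamma'$ extends to $s=\infty$. Taking the limit of $s^2\psi$ gives
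\[
q_\cap(\infty)+q_\cup(\infty)\le a+b .
\]
Take $p_\cup=q_\cup(\infty)$, $p_\cap=a+b-p_\cup\in[q_\cap(\infty),a]$ and $\lambda=0$. By (P2), $r_\cap=r_\cup=0$, so \eqref{cover} holds.
\end{IEEEproof}

We now prove the theorems and corollaries.

\begin{IEEEproof}[Proof of Theorem \ref{main}]

\emph{Converse.} By Lemma~\ref{outer}, it suffices to consider a tuple in $\cO$. Take the parameter set of Lemma~\ref{dom}. Whenever $\cI_i\subseteq\cS_j$, property (P3) gives
\[
R(\cW_i\cap\cS_j)\le F_j(N_i)-F_{\cI_i}(N_i)\le G_j(N_i)-F_{\cI_i}(N_i).
\]
The subtracted term is zero for a complete receiver, and equals $G_k(N_i)$ for a receiver of type $k$. This proves \eqref{comp} and \eqref{sel}.

\emph{Achievability.} Fix a tuple and a parameter set satisfying \eqref{comp} and \eqref{sel}. Increase $r_\cap$ until \eqref{cover} is an equality. Multiply all rates by a factor slightly below one. For all small $\eta>0$, each inequality with a nonzero left side now has slack at least $6\eta$. Add $\eta$ to each of $r_u$, $r_v$ and $r_\cup$. These three numbers become positive, and the slack remains at least $5\eta$.

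Draw the code of Section~\ref{scheme}. The expected number of candidates for a given $m$ is
\[
\Lambda=n_un_ve^{-nr_\cap}/n_\cup=\Theta(e^{n(J+\eta)}).
\]
Call the i.i.d.\ law of $(\mathbf t,\mathbf u,\mathbf v,\mathbf x)$ given by \eqref{target} the \emph{target law}. In a generated candidate, $\mathbf u$ and $\mathbf v$ are instead independent. The density of the target law with respect to the generated law is
\[
w(\mathbf u,\mathbf v)=\frac{dP_{UV}^n}{d(P_U\times P_V)^n}.
\]

\emph{Tests.} For receiver $i$ with output $\mathbf y$, let $g$ be the density of $\mathbf y$ given $\mathbf x$. Let $g_j$ be its density, under the target law, given the sequences of level $j$ in Table~\ref{levels}. A complete receiver tests
\[
g/g_j\ge e^{n(C(p_j/N_i)-\eta)}\quad\text{for all five }j.
\]
A receiver of type $k$ tests
\[
g_k/g_j\ge e^{n(C(p_j/N_i)-C(p_k/N_i)-\eta)}\quad\text{for }j\in\{\cup,*\}.
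\]
Call a quadruple \emph{good} if $|\mathbf x|^2\le n(P+\eta)$, $|\ln w-nJ|\le n\eta/2$, and, when $\mathbf x$ is sent, it passes each receiver's tests with probability at least $1-\epsilon_n$. By the law of large numbers and Markov's inequality, we can choose $\epsilon_n\to0$ so that the target probability $\pi_n$ of being good tends to one.

The transmitter sends the first good candidate for $m$, or zero if there is none. A complete receiver looks for the unique $m$, consistent with its side information, that has a good candidate passing its tests. A receiver of type $u$ looks for the unique consistent $m^u$ for which some $\mathbf u(m^u,\cdot)$, with the $\mathbf t$ it points to, passes its tests. Type $v$ is treated likewise.

\emph{Encoding error.} Let $\Sigma$ be the sum of $w$ over the good candidates for $m$. Then $\E\Sigma=\Lambda\pi_n$. In $\E\Sigma^2$, the diagonal contributes at most $\Lambda e^{n(J+\eta/2)}=o(\Lambda^2)$. Pairs of distinct candidates that share their $\mathbf u$ entry contribute at most $\Lambda^2/n_u$, because $\E[w\mid\mathbf u]=1$. Similarly, pairs sharing their $\mathbf v$ entry contribute at most $\Lambda^2/n_v$, and pairs sharing only $\mathbf t$ at most $\Lambda^2/n_\cup$. The other pairs have independent sequences and contribute at most $\Lambda^2\pi_n^2$. Hence
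\[
\Pr(\Sigma>0)\ge(\E\Sigma)^2/\E\Sigma^2\to1 .
\]
By the definition of good, the transmitted candidate passes all tests with probability tending to one.

\emph{Decoding error.} To avoid conditioning on the transmitter's choice, we take a union bound over all good candidates for $m$. Their expected number is at most $\Lambda e^{-n(J-\eta/2)}=O(e^{3n\eta/2})$. Fix one. Condition on its sequences, pointers and switch, and on the output $\mathbf y$ that it would produce.

Consider a complete receiver $i$. A candidate for $m'\ne m$ shares with the fixed one exactly the codebook entries of some level $j$, since sharing $\mathbf u$ or $\mathbf v$ entails sharing $\mathbf t$. In that case $m'$ agrees with $m$ outside $\cS_j$. There are $O(e^{nR(\cW_i\cap\cS_j)})$ such tuples $m'$ consistent with the side information, and none if this rate is zero.

Let $j\ne\cap$. For each $m'$, the expected number of candidates of level $j$ is at most $\Lambda e^{-nr_j}$. Their unshared sequences are independent of the conditioning, and weighting by $w$ gives them the target conditional law. Thus $\E[wg/g_j]=1$. By Markov's inequality, such a candidate is good and passes with probability at most
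\[
e^{-n(J-\eta/2)}\,e^{-n(C(p_j/N_i)-\eta)} .
\]
For $j=\cap$, the expected number is at most $e^{-nr_\cap}$, and $\E[g/g_\cap]=1$ bounds the passing probability by $e^{-n(C(p_\cap/N_i)-\eta)}$. In both cases, level $j$ contributes in total
\[
O\big(e^{n(R(\cW_i\cap\cS_j)-G_j(N_i)+4\eta)}\big)=O(e^{-n\eta}).
\]

Now let receiver $i$ be of type $u$. An entry belonging to a wrong $m^u$ either points to the fixed $\mathbf t$ (level $j=\cup$) or does not (level $j=*$). The expected number of such entries is $O(e^{n(R(\cW_i\cap\cS_j)+r_u-r_j)})$, and there are none if $R(\cW_i\cap\cS_j)=0$. Since $\E[g_u/g_j]=1$, each passes with probability at most $e^{-n(C(p_j/N_i)-C(p_u/N_i)-\eta)}$. Level $j$ therefore contributes
\[
O\big(e^{n(R(\cW_i\cap\cS_j)-G_j(N_i)+G_u(N_i)+5\eta/2)}\big)=O(e^{-n\eta}).
\]
The same bound holds for type $v$.

Thus some deterministic codes have vanishing error probability. Appending $\lceil n\eta/P\rceil$ zeros restores the power constraint. Letting $\eta\to0$, and then letting the rate factor tend to one, shows that the tuple is in $\cC$.
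\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{three}]
Let $\mathcal A=\cI_1\cap\cK_3$ and $\mathcal B=\cI_1\cap\cK_2$. Every message is wanted, so $\mathcal A\subseteq\cW_2$ and $\mathcal B\subseteq\cW_3$. Both sets are disjoint from $\cS_\cup$.

For achievability, split off parts of total rate $\mu$ from each of $M_{\mathcal A}$ and $M_{\mathcal B}$. Replace them by their modular sum, treated as a new message wanted by all three receivers. Receivers 2 and 3 recover their parts by subtraction. Require receiver 1 to decode everything it does not know in this new message set. The conditions of Theorem~\ref{main} become \eqref{sel} and \eqref{one}. (The achievability proof does not need $\cS_u$ or $\cS_v$ to be nonempty.)

For the converse, take a tuple in $\cO$. If $\cS\cap\cK_i=\varnothing$, then (P1), (P2) and (P3), in this order, give
\[
F_\cS(N_1)-F_{\cS\cap\cI_i}(N_1)\ge F_{\cS\cup\cI_i}(N_1)-F_{\cI_i}(N_1)\ge F_{\cS\cup\cI_i}(N_i)-F_{\cI_i}(N_i)\ge R(\cS\cap\cW_i).
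\]
Suppose that $\cS$ is disjoint from $\cK_1\cup\mathcal B$. Apply this inequality to $\cS$ with $i=1$, to $\cS\cap\cI_1$ with $i=2$, and to $\cS\cap\cI_1\cap\cI_2\subseteq\cW_3$ with $i=3$. Adding gives $F_\cS(N_1)\ge R(\cS)$. The order $1,3,2$ gives the same conclusion if $\cS$ is disjoint from $\cK_1\cup\mathcal A$.

Now take the parameter set of Lemma~\ref{dom}. The choices $\cS=\cK_1^c\setminus\mathcal A$, $\cS=\cK_1^c\setminus\mathcal B$ and $\cS=\cS_j\setminus\cK_1$ yield \eqref{one}. Inequality \eqref{sel} follows as in Theorem~\ref{main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{four}]
Here $\cS_u=\{2,4\}$ and $\cS_v=\{1,3\}$. Put
\[
\theta=e^x,\qquad s^\star=\frac P{\theta^2-1}>N_3,\qquad \ell(s)=\frac12\Big(\theta s+\frac{P+s}\theta\Big).
\]
Take $P_1=P_4=0$, $P_2=P/(1+\theta^2)$, $P_3=\theta^2P_2$ and $\lambda=P_2/(P_2+s^\star)$. Then $J=\ln\cosh x$ and $p_u=p_v=P_2$. With $r_u=r_v=J/2$ and $r_\cap=r_\cup=0$,
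\[
G_u(s)=G_v(s)=\tfrac12\ln(\ell(s)/s)=\tfrac12C(P/s)+\tfrac12\ln\cosh(C(P/s)-x).
\]
The stated rates therefore satisfy \eqref{comp} and \eqref{sel}.

Conversely, take a tuple in $\cO$ with $R_1=R_2$ and the stated $R_3=R_4$. By Lemma~\ref{tangent}, $f(s)=se^{F_u(s)+F_v(s)}$ is a geometric mean of two positive concave functions, so it is concave. Let $\kappa=e^{2(F_*(N_3)-c')}\le1$. Property (P3) for receivers 3 and 4 gives $f(N_3)\le\kappa\ell(N_3)$. By \eqref{sign}, $F_*(s)-C(P/s)$ is nondecreasing. With (P1), this gives
\[
f(s^\star)\ge s^\star e^{F_*(s^\star)}\ge\sqrt{\kappa s^\star(P+s^\star)}=\sqrt\kappa\,\ell(s^\star)\ge\kappa\ell(s^\star).
\]
The concave function $f-\kappa\ell$ is thus nonpositive at $N_3$ and nonnegative at $s^\star>N_3$. It is therefore nonpositive at $N_1$. Finally, (P3) for receivers 1 and 2 gives $N_1e^{2R_1}\le f(N_1)\le\ell(N_1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{loose}]

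\emph{The tuple is in $\cO$.} Let $\varphi(s)=C(P/s)-C(Q/s)$, so that $R_2=\varphi(N_2)$. Define
\[
F_\cS(s)=\min\{R(\cS\setminus\{2\}),C(Q/s)\}+\min\{R(\cS\cap\{2\}),\varphi(s)\}.
\]
Each summand is a truncated nonnegative modular function of $\cS$, which gives (P1). Property (P3) holds with equality.

Call a summand \emph{active} if it equals its second argument. The formula in (P2) holds with
\[
q_\cS(s)=0,\qquad Q,\qquad \frac{(P-Q)s^2}{s^2+2Qs+PQ},\qquad P
\]
when, respectively, neither summand, only the first, only the second, or both are active. The third value is increasing in $s$ and lies in $[0,P]$. The set of active summands grows with $s$ and with $\cS$. Hence (P2) holds.

\emph{The tuple is not in $\cC$.} Suppose that it is, and take the codes and limiting curves $F_\cS$ of Lemma~\ref{outer}. Let $A=M_2$ and $B=(M_1,M_3,M_4)$. Write
\[
\hX_s=\E[\bX\mid\bY(s)],\qquad \hX^A_s=\E[\bX\mid\bY(s),A],\qquad \hX^B_s=\E[\bX\mid\bY(s),B].
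\]
We use the norm $\|\cdot\|^2=\frac1n\E|\cdot|^2$ and its inner product. The symbol $\approx$ means that the norm of the difference tends to zero.

\emph{Step 1: the estimation errors are determined.} Property (P3) for receivers 1 and 2 gives
\[
F_{\{1,3,4\}}(N_1)\ge C(Q/N_1),\qquad F_{\{1,3,4\}}(N_2)\le F_*(N_2)-R_2\le C(Q/N_2),
\]
where $F_*=F_{\{1,2,3,4\}}$. By Lemma~\ref{tangent}, $s\exp(2F_{\{1,3,4\}}(s))-s$ is concave and nondecreasing. It is at least $Q$ at $N_1$ and at most $Q$ at $N_2$, so it equals $Q$ on $[N_1,\infty)$. That is, $F_{\{1,3,4\}}(s)=C(Q/s)$ there. It follows that $F_*(N_2)=C(P/N_2)$, and (P2) then forces $F_*(s)=C(P/s)$ for $s\ge N_2$.

By (P1), $F_{\{2\}}\ge\varphi$ on $[N_2,\infty)$. By (P3) for receivers 3 and 4, equality holds at $N_3$ and $N_4$.

All curves are concave in $1/s$, since the MMSE is nondecreasing in $s$. A concave function that touches a smooth function from above is differentiable at the point of contact. Also, derivatives of convergent concave functions converge wherever the limit is differentiable. The I-MMSE identity therefore gives, for $s\in\{N_3,N_4\}$,
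\begin{equation}\label{errors}
\|\bX-\hX_s\|^2\to\frac{Ps}{P+s},\qquad
\|\bX-\hX^A_s\|^2\to\frac{Qs}{Q+s},\qquad
\|\bX-\hX^B_s\|^2\to\delta_s,
\end{equation}
where $\delta_s=\frac{Ps}{P+s}-\frac{Qs}{Q+s}>0$. At these two levels we also have
\begin{equation}\label{indep}
\tfrac1nI(A;B\mid\bY(s))\to F_{\{2\}}(s)+F_{\{1,3,4\}}(s)-F_*(s)=0 .
\end{equation}

\emph{Step 2: the error given $A$ can be computed from $B$.} Fix $s\in\{N_3,N_4\}$, and realize $\bY(s)$ as $\bY(N_2)$ plus independent noise. Draw $\tilde\bY$, with fresh randomness, from the conditional law of $\bY(N_2)$ given $(A,\bY(s))$. Then $(\tilde\bY,\bY(s))$ has the law of $(\bY(N_2),\bY(s))$. The values of $F_*$ from Step~1 give
\[
\tfrac1nh(\tilde\bY\mid\bY(s))\to\tfrac12\ln(2\pi ed),\qquad d=\frac{(P+N_2)(s-N_2)}{P+s}.
\]
By data processing and \eqref{indep}, $\frac1nh(\tilde\bY\mid\bY(s),B)$ has the same limit. Gaussian laws maximize entropy, so the MMSE of $\tilde\bY$ given $(\bY(s),B)$ is at least $d-o(1)$. A linear estimate from $\bY(s)$ alone has error at most $d$. By the orthogonality principle,
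\begin{equation}\label{same}
\E[\tilde\bY\mid\bY(s),B]\approx\E[\tilde\bY\mid\bY(s)].
\end{equation}

Put $\mathbf D=\hX^A_s-\hX_s$. By construction,
\[
\E[\tilde\bY\mid A,B,\bY(s)]=\E[\bY(N_2)\mid A,\bY(s)]=\frac{N_2}s\bY(s)+\Big(1-\frac{N_2}s\Big)\hX^A_s .
\]
Since $s>N_2$, relation \eqref{same} means that $\E[\mathbf D\mid\bY(s),B]\approx0$. Hence $\langle\hX^B_s,\mathbf D\rangle\to0$. Also, $\langle\bX,\mathbf D\rangle=\|\mathbf D\|^2\to\delta_s$ by \eqref{errors}. Therefore
\[
\|\bX-\hX^B_s-\mathbf D\|^2\to\delta_s-2\delta_s+\delta_s=0,
\]
or equivalently
\begin{equation}\label{key}
\bX-\hX^A_s\approx\hX^B_s-\hX_s,\qquad s\in\{N_3,N_4\}.
\end{equation}
For each $s$, this statement involves only the joint law of the messages and $\bY(s)$. It therefore holds under any coupling of the two outputs.

\emph{Step 3: two noise levels are too many.} Realize $\bY(N_3)$ as a sufficient statistic of $(\bY(N_4),\bY')$, as in Lemma~\ref{outer}, with $1/\omega=1/N_3-1/N_4$. Let
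\[
\beta=\frac{\omega}{\omega+QN_4/(Q+N_4)}\in(0,1).
\]
By \eqref{update} and \eqref{errors}, the error of $\beta\hX^A_{N_4}+(1-\beta)\bY'$ tends to $QN_3/(Q+N_3)$. This is also the limiting error of $\hX^A_{N_3}$, which is the best estimate from $(A,\bY(N_4),\bY')$. By orthogonality, the two estimates are asymptotically equal. Rearranging,
\[
(1-\beta)(\bX-\bY')\approx(\bX-\hX^A_{N_3})-\beta(\bX-\hX^A_{N_4}).
\]
By \eqref{key}, the right side is asymptotically a function of $(B,\bY(N_4),\bY')$. Since $\beta<1$, so is $\bX$. Sufficiency now gives $\|\bX-\hX^B_{N_3}\|\to0$, contradicting $\delta_{N_3}>0$ in \eqref{errors}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, 1972.
\bibitem{Bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, 1974.
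\bibitem{Tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.
\bibitem{Wu} Y. Wu, ``Broadcasting when receivers know some messages a priori,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{Yoo} J. W. Yoo, T. Liu, and F. Xue, ``Gaussian broadcast channels with receiver message side information,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{AOJ} B. Asadi, L. Ong, and S. J. Johnson, ``The capacity of three-receiver AWGN broadcast channels with receiver message side information,'' arXiv:1401.1239.
\bibitem{AOJ2} B. Asadi, L. Ong, and S. J. Johnson, ``Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information,'' arXiv:1411.5461.
\bibitem{Sima} J. Sima and W. Chen, ``Joint network and Gelfand--Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information,'' arXiv:1407.8409.
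\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, 1979.
\bibitem{DPC} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{BE} B. Bandemer and A. El Gamal, ``Communication with disturbance constraints,'' arXiv:1103.0996.
\bibitem{SV} M. Salman and M. K. Varanasi, ``Diamond message set groupcasting: From an inner bound for the DM broadcast channel to the capacity region of the combination network,'' arXiv:2011.04760.
\bibitem{Costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' arXiv:1004.3332.
\bibitem{BPS} R. Bustin, H. V. Poor, and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690.
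\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2, 2022.
\bibitem{Khisti} A. Khisti, U. Erez, A. Lapidoth, and G. Wornell, ``Carbon copying onto dirty paper,'' arXiv:cs/0511095.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\end{thebibliography}
\end{document}
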